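# The Bayes Limit of Estimation with Random Linear Mixing: Dense, Sparse and Heavy-Tailed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. vector is mixed by a known random matrix, and each mixed component is observed through a noisy, possibly nonlinear, channel. The best achievable performance is known when the matrix is Gaussian or behaves like one. We determine it for every matrix whose rows are i.i.d. with exchangeable entries, subject to a fractional moment bound. This class contains dense, sparse and infinite-variance i.i.d. matrices. The mutual information per component is asymptotically the minimum of an explicit potential over the fixed points of a state evolution recursion. For almost every fraction of revealed components, the minimizer also gives the law of the posterior marginals. Neither convexity nor uniqueness of the fixed point is assumed. The proof shows that the classical sandwich between belief propagation and a genie closes after spatial coupling, and that coupling does not change the mutual information.

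## I. Introduction

A vector $\mathbf x\in\mathbb R^n$ with i.i.d. components of law $p_X$ is observed through a known matrix $\mathbf A\in\mathbb R^{m\times n}$ and a memoryless channel:
$$\mathbf z=\mathbf A\mathbf x,\qquad y_i\sim p_{Y|Z}(\cdot\,|z_i).\tag{1}$$
We ask how well $\mathbf x$ can be estimated from $(\mathbf A,\mathbf y)$ when $m$ is proportional to $n$.

For i.i.d. Gaussian $\mathbf A$, Rangan [1] introduced generalized approximate message passing (GAMP) and described it by scalar state evolution (SE) equations. These coincide with the equations of Guo and Wang [2] for belief propagation (BP) on sparse matrices of large degree. Two questions left open in [1] are whether the analysis extends beyond Gaussian matrices, and whether the *sandwich argument* for sparse matrices has a counterpart that bounds the performance of all estimators.

The sandwich argument places the optimal estimator between BP and a genie-aided BP, which obey the same recursion from opposite initial conditions. It needs a graph that is locally a tree, and it is inconclusive when the recursion has several fixed points. This paper removes both limitations. The result has three main features.

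- *Generality.* One formula covers all matrices with i.i.d. rows and exchangeable entries. The entries may be sparse or have infinite variance.
- *Exactness.* The formula holds with any number of fixed points, and it identifies the one that describes the optimal estimator.
- *No convexity.* The core of the proof applies to arbitrary channels that observe boundedly many randomly chosen components.

### A. Prior Work

For Gaussian matrices, Tanaka's replica prediction [3] was proved for additive Gaussian noise in [4], [5], and for general channels by Barbier et al. [6]. The Lindeberg method extends such results to matrices whose entries are all small [6], [7]. SE is similarly universal [8]. In all these cases each row obeys a central limit theorem, so one scalar describes the posterior.

When a row has entries of order one, a distribution is needed instead. For sparse linear mixing there are replica predictions [9], [10] and sandwich bounds [2], [11], [12]. For general sparse observations, existence of the limit [13] and a variational formula [14] were proved under convexity hypotheses on the channel. Without convexity, the closest results concern the stochastic block model. They include a one-sided bound [15], a critical point representation that assumes the limit exists [16], and uniqueness of the nontrivial fixed point for two symmetric communities [17]. To our knowledge, even the existence of the limit was open for (1) with a general channel and a sparse or heavy-tailed i.i.d. matrix.

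We use several known ideas:

- Spatial coupling as a proof device is due to Giurgiu, Macris and Urbanke [18], and was used for Gaussian matrices in [5].
- Lemma 3 adapts the potential argument for threshold saturation [19]–[21].
- Decorrelation by revealing components is from [12]. The concentration step in Lemma 4 is close in spirit to [4], [22].
- Comparison with sparse models appears in [7] and, for heavy-tailed spin glasses, in [23].

The new steps are the invariance of the mutual information under coupling without convexity, its use on both sides of the sandwich, and a reduction to sparse rows that is uniform over ensembles.

### B. Outline

Section II gives examples, and Section III defines the SE equations. Section IV states the results, and Section V treats special cases. The proofs are in the appendices. Logarithms are natural, and $c$ denotes a constant that may change from line to line.

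## II. Examples and Applications

### A. Matrix Examples

*Dense matrices.* The entries are i.i.d. and centered, with variance $1/n$.

*Sparse matrices.* Each entry is nonzero with probability of order $1/n$, or each row has a fixed number of nonzero entries. Applications include low-density CDMA, pooled testing and low-density generator matrix codes.

*Heavy-tailed matrices.* The entries are $n^{-1/\kappa}\xi_{ij}$, where the $\xi_{ij}$ are i.i.d. and symmetric with $\Pr(|\xi|>t)\sim t^{-\kappa}$ and $0<\kappa<2$. Cauchy projections are an example.

*Combinations.* Sums of independent matrices of these kinds are covered. So are rows drawn from a fixed list and then shuffled independently.

### B. Output Channel Examples

Our regularity condition holds for the logistic channel. It holds for $y=\varphi(z)+w$ with $\varphi$ Lipschitz and $w$ Gaussian, which includes the nonlinear compressed sensing example of [1]. It also holds for any measurable channel, such as a quantizer, that is preceded by Gaussian noise of any positive variance.

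## III. State Evolution Equations

Let $p_X$ have finite support $\mathcal X\subset\mathbb R$, and let $H_0$ be its entropy. An observation $S$ of $X\sim p_X$ produces a random posterior $\pi$ on $\mathcal X$. We call the law $\mu$ of $\pi$ a *state*. The states are exactly the laws on the probability simplex with mean $p_X$.

Write $H(\mu)=H(X|S)$, and let $\operatorname{dist}$ be the Wasserstein distance between states. Write $\nu\preceq\mu$ if an observation with state $\nu$ can be simulated from one with state $\mu$. The extreme states are $\mu_\bot$ (nothing observed) and $\mu_\top$ ($X$ observed).

We allow side information of the following kind. Each $x_j$ is independently hidden with probability $\theta$, and is otherwise revealed as a *pilot*. The original problem is $\theta=1$. Let $\alpha=m/n$.

> **Algorithm 1: One step of state evolution.** Given a state $\mu$:
>
> 1. *Output node.* Draw a row $\mathbf a$ and independent pairs $(X_r,S_r)$, $r\le n$, each with state $\mu$. Set $Z=\sum_ra_rX_r$ and draw $Y\sim p_{Y|Z}(\cdot|Z)$. The *message* to position $r$ is $(\mathbf a,r,Y,(S_{r'})_{r'\ne r})$.
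> 2. *Input node.* Draw $X\sim p_X$ and a Poisson number of messages with mean $m$. Each has a uniform position $r$ and is generated independently, conditionally on $X_r=X$. Let $T\mu$ be the state of this collection.
> 3. *Pilot.* Return $T_\theta\mu=\theta\,T\mu+(1-\theta)\mu_\top$.

This is the calculation that would be exact on a tree. We use it unchanged when the matrix is dense. With the variables of step 1, define the *potential*
$$B_\theta(\mu)=\alpha I(Z;Y|\mathbf a,\mathbf S)-\alpha\sum_rI(X_r;Y|\mathbf a,\mathbf S)+H_0-H(T_\theta\mu),\tag{2}$$
and its minimum over fixed points,
$$B_n^*(\theta)=\min\{B_\theta(\mu):T_\theta\mu=\mu\}.\tag{3}$$

## IV. Asymptotic Analysis

### A. Assumptions

The prior, the channel and the constants below do not depend on $n$. The law of the rows may depend on $n$ in any way.

**(A1)** The prior $p_X$ has finite support.

**(A2)** The output space is standard Borel, and $\mathrm{KL}\big(p_{Y|Z}(\cdot|z)\,\|\,p_{Y|Z}(\cdot|z')\big)\le L(z-z')^2$ for all $z,z'$.

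**(A3)** The rows of $\mathbf A$ are i.i.d. and independent of $\mathbf x$, and their law is invariant under permutations of the entries. Moreover $\alpha\le\alpha_0$, and for some $\gamma>0$,
$$\mathbb E\Big[\|\mathbf a\|^\gamma+\Big|\sum_ja_j\Big|^\gamma\Big]\le M.$$

### B. Main Results

Let $n\,i_n(\theta)$ be the mutual information between $\mathbf x$ and everything observed, namely $\mathbf A$, $\mathbf y$ and the pilots. Thus $i_n(1)=I(\mathbf x;\mathbf y|\mathbf A)/n$. Let $\nu_n(\theta)$ be the law of the exact posterior marginal of a uniformly chosen component.

**Theorem 1.** *Under (A1)–(A3),*
$$\sup_{\theta\in[0,1]}|i_n(\theta)-B_n^*(\theta)|\to0.$$

**Theorem 2.** *Under (A1)–(A3), the minimizer $\mu_n^*(\theta)$ in (3) is unique for all but countably many $\theta$, and*
$$\int_0^1\operatorname{dist}\big(\nu_n(\theta),\mu_n^*(\theta)\big)\,d\theta\to0.$$

Theorem 2 gives a scalar equivalent model: estimating $x_j$ from all the data is asymptotically the same as estimating $X$ from one observation with state $\mu_n^*$. Some side information is necessary for such a statement, because a sign symmetry can make every marginal uninformative even when $\mathbf x$ is known up to sign.

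Fix a bounded componentwise loss, and let $\mathcal E(\mu)$ be its scalar Bayes risk in state $\mu$. Pilots can only help. Hence, for every $\delta\in(0,1)$, every estimator based on $(\mathbf A,\mathbf y)$ has risk at least
$$\frac1\delta\int_{1-\delta}^1\mathcal E\big(\mu_n^*(\theta)\big)\,d\theta-o(1).$$
This is a lower bound of the kind requested in [1].

The proof of Theorem 1 also shows that, to any fixed accuracy, (3) can be evaluated with rows whose length does not depend on $n$. It has two further consequences.

**Corollary 1.** *Assume (A1)–(A3), with i.i.d. entries and convergent $\alpha$. If the row sum $\sum_ja_j$ converges in law, then $\lim_ni_n(\theta)$ exists. It depends on the entries only through the limiting law of the row sum.*

The limiting law is infinitely divisible. So its Lévy–Khintchine triple determines the Bayes limit, and the Gaussian triple gives the setting of [1].

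**Corollary 2.** *Assume (A2) and (A3), and let $X$ have any law with finite variance. Let $X^{(q)}$ be finite-valued functions of $X$ that converge to $X$ in mean square. If $B_n^{*(q)}$ denotes (3) for the prior of $X^{(q)}$, then*
$$\lim_{q\to\infty}\limsup_{n\to\infty}|i_n(1)-B_n^{*(q)}(1)|=0.$$

### C. General Sparse Observations

These results rest on a theorem that does not use linearity. A *factor* $f$ of arity $d$ is any channel from $\mathcal X^d$ to a fixed standard Borel space. Let $\Lambda$ be a finite measure on a measurable family of factors of bounded arity.

The *sparse system* of size $N$ has $N$ i.i.d. components and a Poisson process of factors with intensity $N\Lambda$. Each factor is applied to $d$ independent uniform positions. The estimator sees the factors, their positions, their outputs and the pilots. Let $i_N(\Lambda,\theta)$ be the mutual information per component.

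Define $T_\theta$, $B_\theta$ and $B^*(\Lambda,\theta)$ as in Section III, with three changes:

- The factor $f$ replaces $\mathbf a$, and $(X_1,\dots,X_d)$ replaces $Z$.
- Integration against $\Lambda$ replaces $\alpha$ times the average over $\mathbf a$.
- Messages arrive with intensity $\Lambda(df)$ for each position $r\le d$.

**Theorem 3.** *For every such $\Lambda$ and every $\theta\in[0,1]$, we have $i_N(\Lambda,\theta)\to B^*(\Lambda,\theta)$. The limit is concave in $\theta$. The minimizing fixed point is unique at each $\theta\in(0,1)$ where the limit is differentiable.*

## V. Special Cases

### A. Dense Matrices

Suppose the entries are i.i.d. and centered, have variance $1/n$, and satisfy the Lindeberg condition. By Corollary 1, the limit is the same as for Gaussian entries, where it was computed in [6].

The link to GAMP is the large-degree calculation of [2], which we recall only for orientation. Let $\tau$ be the mean-squared error in state $\mu$, and let $\hat P=\mathbb E[Z|\mathbf a,\mathbf S]$. The many weak messages combine into an observation $X+\mathcal N(0,\tau^r)$ with $1/\tau^r=\alpha F(\tau)$, where $F$ is the Fisher information of $Y$ about $\hat P$. This is the matched SE of [1]. The potential (2) becomes
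$$\alpha I(Z;Y|\hat P)-\frac{\tau}{2\tau^r}+I\big(X;X+\mathcal N(0,\tau^r)\big),$$
which is the usual replica potential.

### B. Sparse Matrices

For rows of bounded weight, Theorem 3 applies directly and (A2) is not needed. It gives the information rate of randomly spread sparse CDMA for any finite constellation and any load. It also covers low-density generator matrix codes with any bounded check degrees over any memoryless channel.

### C. Heavy-Tailed Matrices

Consider the heavy-tailed ensemble of Section II. Let $t_1<t_2<\cdots$ be the points of a unit-rate Poisson process. The ordered entries of a row converge to $(\pm t_r^{-1/\kappa})_{r\ge1}$, with independent fair signs. By the proof of Corollary 1, the limiting information is found by evaluating (3) with the first $k$ of these coefficients and letting $k\to\infty$.

For such matrices the recursion also describes an algorithm. Call an entry *$k$-strong* if it is among the $k$ largest positive or the $k$ most negative entries of its row, with ties broken at random. Set
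$$\tau_k=\limsup_{n\to\infty}\mathbb E\sum_{j\text{ not }k\text{-strong}}\min(1,a_j^2).$$
Then $\tau_k\to0$ for the sparse and heavy-tailed examples.

**Proposition 1.** *Assume (A1)–(A3) and $\tau_k\to0$. Run $t$ iterations of sum-product BP on the graph of $k$-strong entries, treating the rest of each row's sum as independent noise with its exact law. Compare the joint law of $x_j$ and its belief with the joint law of $X$ and its posterior in state $T_\theta^t\mu_\bot$. Their Wasserstein distance tends to zero as $n\to\infty$ and then $k\to\infty$.*

The gap between BP and the optimal estimator is therefore the gap between $T_\theta^t\mu_\bot$ and $\mu_n^*(\theta)$.

## Conclusions and Future Work

The tree calculation, evaluated at its best fixed point, gives the Bayes limit of linear mixing throughout the class (A3). Two questions are not settled here.

*Algorithms for combined ensembles.* GAMP follows the recursion for Gaussian matrices, and Proposition 1 covers rows dominated by their strong entries. For sums of the two, hybrid GAMP [24] is the natural candidate, but we have not proved its SE. A rigorous passage from BP to approximate message passing in a quadratic problem is given in [25].

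*Continuous priors.* Corollary 2 gives the information as a limit over quantizations. We have not proved Theorem 2 for continuous priors.

## Appendix A: The Potential

### A. Preliminary Facts

**(F1) Order.** By Blackwell's theorem, $\preceq$ is the convex order. It is closed and preserved by mixtures. The set of states is compact, so monotone sequences converge. If $\nu\preceq\mu$, Pinsker's inequality gives $\operatorname{dist}(\nu,\mu)^2\le c\,(H(\nu)-H(\mu))$.

**(F2) Continuity.** Let $h$ be the binary entropy function. Suppose $(U,Y)$ and $(U',Y')$ differ with probability at most $t\le1/2$, and $U,U'$ take at most $q$ values. Conditioning on whether they differ gives
$$|H(U|Y)-H(U'|Y')|\le h(t)+t\log q.$$
Hence the information $I_f(Q)$ across a factor $f$ is continuous in its input law $Q$, uniformly over factors of bounded arity.

**(F3) Poisson differentiation.** Suppose data $\mathcal D_t$ include conditionally independent observations $M_\omega$ of a finite-valued $U$. Suppose the types $\omega$ form a Poisson process with finite intensity $\lambda_t$, polynomial in $t$. The perturbation formula [26, Ch. 19] gives
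$$\frac d{dt}I(U;\mathcal D_t)=\int I(U;M_\omega|\mathcal D_t)\,\dot\lambda_t(d\omega).$$

**(F4) Area identity.** Take any observation of $N$ i.i.d. components, together with pilots. Let $i(\theta)$ be the information per component, and let $\nu(\theta)$ be the state of a uniformly chosen component. Differentiating in each pilot probability gives
$$i(0)=H_0,\qquad i'(\theta)=-\frac{H(\nu(\theta))}\theta\in[-H_0,0],$$
$$i''(\theta)=-\frac1{N\theta^2}\sum_{j\ne j'}I(x_j;x_{j'}|\text{all observations}).$$

**(F5) Test factors.** For $g:\mathcal X\to(0,1)\cap\mathbb Q$, the *test factor* $g$ outputs a Bernoulli$(g(x))$ bit. Put $\Gamma_g(\nu)=\int h(\pi(g))\,\nu(d\pi)$, where $\pi(g)=\sum_x\pi(x)g(x)$.

These functionals separate laws on the simplex. Indeed, no derivative of $h$ vanishes at $1/3$, so expanding at $g=1/3+t\phi$ recovers every moment of $\pi(\phi)$. By compactness, two sequences of laws approach each other whenever all their $\Gamma_g$ values do.

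We also use that any function with $0\le G\le\log2$ satisfies
$$\int_0^1[G(\theta)-G(\theta e^{-\delta})]\,d\theta\le\delta\log2.\tag{4}$$

### B. Derivatives of the Potential

Fix $\Lambda$ as in Theorem 3 until the end of Appendix D. Let
$$J_f(\mu_1,\dots,\mu_d)=\int I_f(\pi_1\otimes\cdots\otimes\pi_d)\,d\mu_1\cdots d\mu_d=I(X_1,\dots,X_d;Y|\mathbf S).$$
This is multilinear, so $J(\mu)=\int J_f(\mu,\dots,\mu)\,\Lambda(df)$ is a polynomial. Write $J'$ and $J''$ for its derivatives, and set $K_\mu=-J''(\mu)$.

Let $C(\nu,\mu)=\int\sum_rI(X_r;Y|\mathbf S)\,d\Lambda$, where in the $r$th term $S_r$ has state $\nu$ and the other observations have state $\mu$. The chain rule gives
$$C(\nu,\mu)=J'(\mu)[\nu-\mu_\top].\tag{5}$$
Thus $B_\theta=G+V$, where $G(\mu)=J(\mu)-C(\mu,\mu)$ and $V(\mu)=H_0-H(T_\theta\mu)$.

Apply (F3) along a segment of states, recording in each message's type which endpoint each input uses. Together with (5), this gives, for a difference of states $\Delta$,
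$$G'(\mu)[\Delta]=K_\mu[\mu-\mu_\top,\Delta],\qquad V'(\mu)[\Delta]=-K_\mu[T_\theta\mu-\mu_\top,\Delta].\tag{6}$$

The map $T_\theta$ preserves $\preceq$, because degrading the $S_r$ degrades every message. It is also continuous. To see this, fix the number and types of the messages. By Bayes' rule and dominated convergence, the expectation of a continuous function of the output posterior is continuous in the input posteriors. One then averages over the number and types. Consequently $B_\theta$ is continuous, the fixed points form a nonempty compact set, and the minimum $B^*$ is attained.

Call $\nu'-\nu$ an *upgrade* if $\nu\preceq\nu'$.

**Lemma 1.** *For upgrades $\Delta_1=\nu_1'-\nu_1$ and $\Delta_2$, and any states in the other positions,*
$$0\le-J_f(\Delta_1,\Delta_2,\dots)\le\min\{H(\nu_1)-H(\nu_1'),\ I(X_1;Y|X_2,\dots,X_d)\}.$$
*Hence $0\le K_\mu[\Delta_1,\Delta_2]\le\Lambda_2\,(H(\nu_1)-H(\nu_1'))$, where $\Lambda_2=\int d(d-1)\,\Lambda(df)$.*

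*Proof.* Realize the upgrades by observations $S_1',S_2'$ that contain $S_1,S_2$. By the chain rule,
$$-J_f(\Delta_1,\Delta_2,\dots)=I(S_1';Y|\mathbf S,S_2')-I(S_1';Y|\mathbf S).$$
Since $S_1'$ and $S_2'$ are independent given $\mathbf S$, this equals $I(S_1';S_2'|Y,\mathbf S)\ge0$. By independence and data processing, the first term is at most $I(S_1';X_1|S_1)$. It is also at most $I(X_1;Y|X_2,\dots,X_d)$. ∎

**Lemma 2.** *The function $B^*(\theta)$ is concave and Lipschitz, with $B^*(0)=H_0$. Suppose it is differentiable at $\theta\in(0,1)$. If $\mu_w$ are fixed points of $T_\theta$ with $B_\theta(\mu_w)\to B^*(\theta)$, then $H(\mu_w)\to-\theta B^{*\prime}(\theta)$.*

*Proof.* Suppose first that $\mu\preceq T_\theta\mu$. Put $\Delta=T_\theta\mu-\mu$ and $\xi_t=\mu+t\Delta$. Then $\xi_t\preceq T_\theta\mu\preceq T_\theta\xi_t$. By (6) and Lemma 1,
$$\frac d{dt}B_\theta(\xi_t)=-K_{\xi_t}[T_\theta\xi_t-\xi_t,\Delta]\le0.$$
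So the iterates of $\mu$ increase to a fixed point while $B_\theta$ decreases, and therefore $B_\theta(\mu)\ge B^*(\theta)$. The same holds if $T_\theta\mu\preceq\mu$, because both arguments of $K$ change sign.

Now let $\mu$ be a fixed point of $T_\theta$. For every $\theta'$, the state $T_{\theta'}\mu$ is comparable with $\mu$. Therefore
$$B^*(\theta')\le B_{\theta'}(\mu)=B_\theta(\mu)-(\theta'-\theta)H(T\mu).$$
Taking $\mu$ to be a minimizer gives a supporting line at every $\theta$, with slope in $[-H_0,0]$. Taking $\mu=\mu_w$ shows that every limit point of $-H(T\mu_w)=-H(\mu_w)/\theta$ is a supergradient. At $\theta=0$, the only fixed point is $\mu_\top$, whose potential is $H_0$. ∎

## Appendix B: The Coupled Recursion

Fix $\theta$ and an integer $w$. For a profile of states $(\mu_b)_{b\in\mathbb Z}$, let $\bar\mu_p=\frac1w\sum_{b=p}^{p+w-1}\mu_b$. Define $\phi_b$ as the state of an input node that receives its pilot and, for each $p\in[b-w+1,b]$, messages of intensity $\Lambda/w$ built from $\bar\mu_p$. The *coupled recursion* is $\mu_b\leftarrow\phi_b$. Like $T_\theta$, it is monotone and continuous.

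**Lemma 3.** *Let $\mu$ be a fixed point of $T_\theta$. Hold $\mu_b=\mu$ for $b\le0$, and run the coupled recursion on $b\ge1$.*

*(a) Started from $\mu_\bot$, it converges to a profile with $\mu_w^-\preceq\mu_b\preceq\mu$.*

*(b) Started from $\mu_\top$, it converges to a profile with $\mu\preceq\mu_b\preceq\mu_w^+$.*

*Here $\mu_w^\pm$ are fixed points of $T_\theta$, and*
$$B_\theta(\mu_w^\pm)\le B_\theta(\mu)+\Lambda_2H_0/w.$$

*Proof.* Consider (a). By induction, the profile increases with the iteration number, decreases with $b$, and stays below $\mu$. Let $(\mu_b)$ be its limit, and let $\mu_w^-=\lim_{b\to\infty}\mu_b$. By continuity, $\mu_w^-$ is a fixed point. We have $\phi_b=\mu_b$ for $b\ge1$, and $\phi_b\preceq\mu_b$ for all $b$.

To pass from $\phi_b$ to $\phi_{b+1}$, gradually replace the messages built from $\bar\mu_{b+1-w}$ by messages built from $\bar\mu_{b+1}$. All intermediate states are below $\phi_b$, and so is their average $\tilde\phi_b$. By (F3),
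$$H(\phi_b)-H(\phi_{b+1})=\frac1w\sum_{p=b+1-w}^{b}\big[C(\tilde\phi_b,\bar\mu_{p+1})-C(\tilde\phi_b,\bar\mu_p)\big].$$
By (5) and Lemma 1, all these terms have the same sign. We may therefore sum over $b$ and rearrange:
$$V(\mu_w^-)-V(\mu)=\sum_p\big[C(\nu_p,\bar\mu_{p+1})-C(\nu_p,\bar\mu_p)\big],$$
where $\nu_p=\frac1w\sum_{b=p}^{p+w-1}\tilde\phi_b\preceq\bar\mu_p$.

Put $\Delta_p=\bar\mu_{p+1}-\bar\mu_p$ and $\xi=\bar\mu_p+t\Delta_p$. By (5), the $p$th bracket equals $-\int_0^1K_\xi[\nu_p-\mu_\top,\Delta_p]\,dt$. Adding the increments of $G$ from (6) gives
$$B_\theta(\mu_w^-)-B_\theta(\mu)=\sum_p\int_0^1\Big(tK_\xi[\Delta_p,\Delta_p]-K_\xi[\nu_p-\bar\mu_p,\Delta_p]\Big)dt.\tag{7}$$

Both $\nu_p-\bar\mu_p$ and $\Delta_p$ are negatives of upgrades. Hence $K_\xi[\nu_p-\bar\mu_p,\Delta_p]\ge0$. Also, $w\Delta_p=\mu_{p+w}-\mu_p$ is the negative of an upgrade, so Lemma 1 gives
$$K_\xi[\Delta_p,\Delta_p]\le\frac{\Lambda_2}w\,|H(\bar\mu_{p+1})-H(\bar\mu_p)|.$$
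These entropy differences sum to at most $H_0$, which proves (a).

In (b), every order relation is reversed. Identity (7) is unchanged, and $\nu_p-\bar\mu_p$ and $\Delta_p$ are now both upgrades. The same bounds apply. ∎

## Appendix C: Coupling Preserves the Information

The *ring system* has $\ell\ge w$ blocks of $N$ components, indexed by $\mathbb Z/\ell\mathbb Z$. At each location $p$ there is a Poisson process of factors with intensity $N\Lambda$. The inputs of each such factor are independent and uniform in blocks $p,\dots,p+w-1$.

**Lemma 4.** *For fixed $\ell$ and $w$, we have $i^{\rm ring}(\theta)-i_{N\ell}(\Lambda,\theta)\to0$ uniformly in $\theta$ as $N\to\infty$.*

*Proof.* *Step 1: Reduction.* Quantize each output by a finite partition, and then replace it by a uniform symbol with small probability. This turns $f$ into a factor $f'$. Replacing the factors one at a time changes either normalized information by at most $\int\sup_Q|I_f(Q)-I_{f'}(Q)|\,d\Lambda$. Mutual information converges along refining partitions that generate the output $\sigma$-field. By (F2) and dominated convergence, this bound can therefore be made arbitrarily small. We may thus assume finite outputs, with transition probabilities bounded away from zero.

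*Step 2: Interpolation.* Place factors as in the ring at intensity $t\Lambda$, and uniformly at intensity $(1-t)\Lambda$. The law of this system is invariant under rotation of the blocks. Hence all components have the same state $\nu=\nu(t,\theta)$.

Let $\mathcal D$ denote the data, including the pilots. Fix blocks $b_1,\dots,b_d$, and choose independent uniform positions $j_r$ in them. Let $Q$ be the posterior of $(x_{j_1},\dots,x_{j_d})$. We will show that
$$\int_0^1\big|\mathbb EI_f(Q)-J_f(\nu,\dots,\nu)\big|\,d\theta\to0\tag{8}$$
uniformly in $t$ and $f$.

By (F3), the derivative in $t$ of the normalized information is the $\Lambda$-integral of a difference of two averages of $\mathbb EI_f(Q)$ over choices of blocks. The second term in (8) does not depend on the blocks, so it cancels in this difference. Thus (8) proves the lemma in $L^1(d\theta)$. Uniform convergence follows because both informations are $H_0$-Lipschitz in $\theta$.

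*Step 3: The posterior is nearly a product.* For $u\in\mathcal X$, let $\Sigma_u$ be the posterior covariance matrix of the indicators $1\{x_j=u\}$. By (F4) and Pinsker's inequality, $\int_0^1\mathbb E\|\Sigma_u\|_F^2\,d\theta\le cN$. For any function with $|\psi(\mathbf x)|\le1$,
$$\sum_j\operatorname{cov}\big(1\{x_j=u\},\psi\,|\,\mathcal D\big)^2\le\|\Sigma_u\|_{\rm op}.$$
Apply this successively, with $\psi$ the indicator of given values at $j_1,\dots,j_{r-1}$. It follows that $Q$ approaches the product of its marginals, on average over the data, the positions and $\theta$.

By (F2), we may therefore replace $\mathbb EI_f(Q)$ in (8) by $\mathbb EJ_f(\hat\nu_{b_1},\dots,\hat\nu_{b_d})$. Here $\hat\nu_b$ is the empirical law of the posterior marginals in block $b$. It remains to show that $\hat\nu_b$ concentrates around its mean $\nu$.

*Step 4: Concentration.* Fix a test factor $g$ and $\delta>0$. Apply $g$ at a Poisson number, with mean $\delta N$, of uniform positions in block $b$. Let $\mathbf o$ be the outputs. For each value of $\mathcal D$, let $\delta N\,U(\mathcal D)$ be the entropy of $\mathbf o$ given that value and the positions, averaged over the positions.

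Subadditivity of entropy gives the pointwise bound
$$U(\mathcal D)\le\Gamma_g(\hat\nu_b).$$
The test outputs can be simulated from extra pilots that lower $\theta$ to $\theta e^{-\delta}$. Hence (F3) gives $\mathbb EU\ge\Gamma_g(\nu(t,\theta e^{-\delta}))$. By (4),
$$\int_0^1\mathbb E\,|\Gamma_g(\hat\nu_b)-U|\,d\theta\le\delta\log2.\tag{9}$$

Let $\mathcal Z$ denote the probability of the observed values given the factors and all positions. Then
$$\delta N\,U=\log\mathcal Z(\mathcal D)-\mathbb E[\log\mathcal Z(\mathcal D,\mathbf o)\,|\,\mathcal D].$$
Represent each output as a function of its inputs and its own noise. Adding a factor changes $\log\mathcal Z$ by at most $c$. Resampling $x_j$ and its pilot indicator changes it by at most $c(1+\deg j)$, as one sees by first removing the factors attached to $j$. The Efron–Stein and Poisson Poincaré inequalities [26, Ch. 18] give variance $O(N)$ for both logarithms. Hence $\operatorname{var}U\to0$.

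Combining this with (9) and letting $\delta\to0$, we obtain $\int\mathbb E|\Gamma_g(\hat\nu_b)-\Gamma_g(\nu)|\,d\theta\to0$ for every $g$. Facts (F5) and (F2) now give (8). ∎

## Appendix D: Proof of Theorem 3

Take $\ell=w^2$. Limits are taken first in $N$ and then in $w$. We modify the ring in two ways:

- In the *seeded ring*, blocks $\ell-w+1,\dots,\ell$ are revealed.
- In the *cut ring*, the factors at locations $\ell-w+2,\dots,\ell$ are deleted.

Each modification involves $O(wN)$ observations of bounded information. Hence
$$i^{\rm cut}\le i^{\rm ring}\le i^{\rm seed}\le i^{\rm cut}+c/w.\tag{10}$$
Fix a point $\theta\in(0,1)$ at which $B^*$ is differentiable, and let $\mu$ be any minimizer there.

*The BP side.* As $N\to\infty$, the depth-$t$ neighborhood of a component converges in total variation to a multitype Poisson tree. In the seeded ring, discard all data outside this neighborhood. The resulting state is given by $t$ steps of the coupled recursion, with the revealed blocks held at $\mu_\top$ and the others started at $\mu_\bot$.

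Extend this profile periodically. Blocks $-w+1,\dots,0$ are then at $\mu_\top$. By induction, the profile dominates that of Lemma 3(a) at every $b\ge1$. Letting $t\to\infty$, every limit point in $N$ of $\nu^{\rm seed}(\theta)$ is $\succeq\mu_w^-$.

*The genie side.* In the cut ring, reveal the components at depth $t$. The root is then conditionally independent of the data outside its neighborhood. Its state is given by $t$ steps of the recursion on blocks $1,\dots,\ell$, started from $\mu_\top$. This recursion uses a subset of the messages used in Lemma 3(b). Hence every limit point in $N$ of $\nu^{\rm cut}(\theta)$ is $\preceq\mu_w^+$.

*Closing the sandwich.* By Lemmas 2 and 3, both $H(\mu_w^-)$ and $H(\mu_w^+)$ converge to $-\theta B^{*\prime}(\theta)=H(\mu)$. Thus, for almost every $\theta$,
$$\limsup H(\nu^{\rm seed}(\theta))\le-\theta B^{*\prime}(\theta)\le\liminf H(\nu^{\rm cut}(\theta)).$$
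Integrate using (F4), Fatou's lemma and $B^*(0)=H_0$. For every $\theta\in[0,1]$, this gives
$$\liminf i^{\rm seed}(\theta)\ge B^*(\theta)\ge\limsup i^{\rm cut}(\theta).$$
By (10), all three informations converge to $B^*$. By Lemma 4, so does $i_{N\ell}(\Lambda,\theta)$.

Sparse systems of consecutive sizes can be coupled to differ in one component and $O(1)$ factors on average. Their total informations therefore differ by $O(1)$, and convergence holds along all sizes.

*Uniqueness.* Return to a point of differentiability. By (F1), $\mu_w^-\to\mu$. So every iterated limit point $\nu$ of $\nu^{\rm seed}(\theta)$ satisfies $\nu\succeq\mu$. The functions $i^{\rm seed}$ are concave and converge to $B^*$, so their derivatives converge at $\theta$. Hence $H(\nu)=H(\mu)$, and (F1) gives $\nu=\mu$.

The minimizer $\mu$ was arbitrary, so it is unique. Calling it $\mu^*(\theta)$, we have also shown that
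$$\nu^{\rm seed}(\theta)\to\mu^*(\theta).\tag{11}$$
This completes the proof. ∎

## Appendix E: Replacing a Row by a Short Row

**Lemma 5.** *Assume (A2). Let $y,y'$ be channel outputs for inputs $z,z'$, and let $\mathcal D$ be side information independent of the channel noise.*

*(a) $I(z;y|\mathcal D)\le c+\frac12\log(1+\operatorname{var}z)$.*

*(b) If $\mathbb Ez^2$ and $\mathbb Ez'^2$ are at most $R$, then $I(z;y|\mathcal D)-I(z';y'|\mathcal D)\to0$ uniformly as $\mathbb E|z-z'|\to0$.*

*Proof.* By convexity of divergence, an input confined to an interval of length $\delta$ conveys at most $L\delta^2$ nats. Thus $I(z;y|\mathcal D)\le I(z;y)\le H(\lfloor z\rfloor)+L$. The maximum entropy bound gives (a).

For (b), let $U$ quantize $z$ with step $\delta$ on $[-1/\delta,1/\delta]$, with one overflow cell. That cell has probability $q\le R\delta^2$. By (a),
$$I(z;y|\mathcal D)\le I(U;y|\mathcal D)+L\delta^2+q\big(c+\tfrac12\log(1+R/q)\big).$$
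The last two terms vanish uniformly as $\delta\to0$. By Pinsker's inequality, $y$ and $y'$ can be coupled to differ with probability at most $\sqrt L\,\mathbb E|z-z'|$. For fixed $\delta$, (F2) then gives
$$I(U;y|\mathcal D)\le I(U;y'|\mathcal D)+o(1)\le I(z';y'|\mathcal D)+o(1).$$
Exchanging $z$ and $z'$ completes the proof. ∎

Define the *signature* of a row as $\omega_k(\mathbf a)=(s,\sigma,u_1,\dots,u_{2k})$. Here $s$ is the row sum. The $u_r$ list the positive and then the negative $k$-strong entries by decreasing size, each list padded with zeros to length $k$. Finally, $\sigma^2$ is the sum of squares of the other entries. Appending zeros to a row does not change its signature.

For a vector $\omega=(s,\sigma,\mathbf u)$, let $f_\omega$ be the factor of arity $3k$ that applies $p_{Y|Z}$ to
$$z'=s\,\mathbb EX+\sum_{r\le2k}u_r\tilde x_r+\frac\sigma{\sqrt k}\sum_{2k<r\le3k}\tilde x_r,\qquad\tilde x_r=x_r-\mathbb EX.$$

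**Lemma 6.** *Assume (A1) and (A2). Given $R,\eta>0$, there is a $k$ with the following property. Let $N\ge k^3$, let $\mathbf a\in\mathbb R^N$ satisfy $\|\mathbf a\|,|s|\le R$, and let $\|\omega-\omega_k(\mathbf a)\|_\infty\le k^{-2}$. Let $\mathcal D$ be any observation of $N$ i.i.d. components. Then the informations added to $\mathcal D$ by the following two measurements differ by at most $\eta$:*

- *a measurement whose row is $\mathbf a$ in a uniformly random, known order;*
- *the factor $f_\omega$ at independent, uniform, known positions.*

*Proof.* Let $k\to\infty$ with arbitrary admissible $N,\mathbf a,\omega,\mathcal D$. It suffices to show that the difference tends to zero.

Let $Q$ and $Q'$ be the posterior laws of the two channel inputs, given $\mathcal D$ and the placement. The two added informations are $\mathbb E\,\mathcal I(Q)$ and $\mathbb E\,\mathcal I(Q')$, where $\mathcal I$ is the information across $p_{Y|Z}$. We first claim that, for fixed $t_1,\dots,t_q$,
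$$\mathbb E\prod_l\int e^{\mathrm it_lz}\,dQ-\mathbb E\prod_l\int e^{\mathrm it_lz}\,dQ'\to0.\tag{12}$$

Draw $\mathbf x^1,\dots,\mathbf x^q$ independently from the posterior given $\mathcal D$, and put $v_j=\sum_lt_l\tilde x_j^l$. The $v_j$ are bounded. Each $\mathbf x^l$ is marginally i.i.d., so the empirical mean $\bar v$ is $O_P(N^{-1/2})$. Let $\overline{v^2}$ be the empirical mean square. Up to the phase contributed by $s\,\mathbb EX$, the first term of (12) is
$$\mathbb E\exp\Big(\mathrm i\sum_ra_rv_{\rho(r)}\Big),$$
where $\rho$ is a uniform permutation independent of $\mathbf v$.

Condition on $\mathbf v$. The positions of the strong entries are within total variation $O(k^2/N)$ of independent uniform positions. Given those positions, the remaining sum has:

- coefficients of size at most $R/\sqrt k$;
- mean $O\big(\sqrt k\,(|\bar v|+k/N)\big)=o_P(1)$;
- variance $\sigma^2\overline{v^2}+o_P(1)$.

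Hoeffding's combinatorial central limit theorem [27] states that such a permutation sum is asymptotically normal when its largest centered coefficient product is negligible relative to its standard deviation. Hence its characteristic function at one is $\exp(-\sigma^2\overline{v^2}/2)+o_P(1)$. This conclusion is immediate if the variance tends to zero.

The ordinary central limit theorem gives the same expression for the last sum in $z'$. Replacing $\omega_k(\mathbf a)$ by $\omega$ changes $z'$ by $O(1/k)$. This proves (12).

Both $\mathbb E\int z^2dQ$ and $\mathbb E\int z^2dQ'$ are bounded. The set of laws with second moment at most $R'$ is compact in Wasserstein distance, and $\mathcal I$ is continuous on it by Lemma 5(b). By Stone–Weierstrass, $\mathcal I$ is uniformly approximated there by a real polynomial in finitely many values of the characteristic function.

Clip this polynomial to the range of $\mathcal I$ on that set. The result is a continuous function of bounded variables, so by (12) its expectations under $Q$ and $Q'$ asymptotically agree. By Lemma 5(a) and Markov's inequality, laws outside the compact set contribute $O(\log R'/R')$. Let $R'\to\infty$. ∎

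## Appendix F: Proofs of the Main Results

### A. Proof of Theorem 1

Let $\Lambda_n$ be $\alpha$ times the law of the arity-$n$ factor defined by a row. Then $B_n^*(\theta)=B^*(\Lambda_n,\theta)$.

Fix $\eta>0$. By (A3) and Lemma 5(a), we can choose $R$ so that deleting the rows with $\|\mathbf a\|>R$ or $|s|>R$ costs at most $\eta$ nats per component. Take $k$ from Lemma 6, and round the remaining signatures to a fixed finite grid of mesh $k^{-2}$. Let $\Lambda_n'$ be the resulting intensity of factors $f_\omega$. It has mass at most $\alpha_0$ and is supported on a finite set independent of $n$. We make three comparisons.

First, replace the rows of $\mathbf A$ one at a time, applying Lemma 6 with $\mathcal D$ equal to all the other data. Making the number of factors Poisson costs $O(\sqrt n)$ nats. Hence
$$|i_n(\theta)-i_n(\Lambda_n',\theta)|\le(1+\alpha_0)\eta+o(1).$$

Second, the functions $i_N(\Lambda,\theta)$ are uniformly Lipschitz in $\theta$ and in the finitely many weights of $\Lambda$. The convergence in Theorem 3 is therefore uniform in these parameters, and
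$$i_n(\Lambda_n',\theta)-B^*(\Lambda_n',\theta)\to0.$$

Third, fix $n$ and consider the sparse system for $\Lambda_n$ with size $N\to\infty$. On average only $O(1)$ factors have a repeated position. Every other factor is a shuffled row padded with zeros, so the same replacement applies to it. Using Theorem 3 for both $\Lambda_n$ and $\Lambda_n'$ gives
$$|B^*(\Lambda_n,\theta)-B^*(\Lambda_n',\theta)|\le(1+\alpha_0)\eta.$$

All three estimates are uniform in $\theta$, and $\eta$ is arbitrary. ∎

### B. Proof of Theorem 2

Uniqueness follows from Theorem 3 applied to $\Lambda_n$.

Take any system, and add test factors $g$ at rate $\delta$ per component. Let $i^{g,\delta}$ be the new information per component. The tests can be simulated from pilots that lower $\theta$ to $\theta e^{-\delta}$. Thus (F3) gives
$$\Gamma_g(\nu(\theta e^{-\delta}))\le\frac{i^{g,\delta}(\theta)-i(\theta)}\delta+\mathbb Eh(g(X))\le\Gamma_g(\nu(\theta)).\tag{13}$$

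Apply (13) to the seeded rings for $\Lambda_n$, and pass to the limit using (11). For almost every $\theta$, (13) then holds with $\mu_n^*$ in place of $\nu$, and with numerator $B^*(\Lambda_n+\delta g,\theta)-B^*(\Lambda_n,\theta)$.

The proof of Theorem 1 is unchanged when test factors are present. So this numerator and the one for the matrix system differ by $o(1)$, uniformly in $\theta$. Applying (4) to both versions of (13) gives
$$\limsup_{n\to\infty}\int_0^1|\Gamma_g(\nu_n(\theta))-\Gamma_g(\mu_n^*(\theta))|\,d\theta\le2\delta\log2.$$
Let $\delta\to0$ and use (F5). ∎

### C. Proofs of the Corollaries

Suppose that $\alpha$ converges and that $\omega_k(\mathbf a)$ converges in law for each $k$. In the proof of Theorem 1, choose $R$ and the grid so that their boundaries have zero limiting probability. Then $\Lambda_n'$ converges. Since $\eta$ is arbitrary, $i_n(\theta)$ and $B_n^*(\theta)$ converge to a value determined by the limiting laws of the signatures.

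For i.i.d. entries, convergence of the row sum implies that the partial sums converge to the corresponding Lévy process on $[0,1]$. Jointly, the sum of squares converges to its quadratic variation, and the extreme entries converge to its extreme jumps [28, Ch. 3]. The signatures therefore converge to limits determined by that process. This proves Corollary 1.

For Corollary 2, delete the large rows as before. Then replace $\mathbf x$ by its quantization in one measurement at a time. The two channel inputs satisfy
$$\mathbb E(z-z')^2\le2R^2\,\mathbb E(X-X^{(q)})^2.$$
Lemma 5(b) bounds each change uniformly, and Theorem 1 applies to the quantized prior. ∎

## Appendix G: Proof of Proposition 1

Let $T_{\theta,k}$ be the SE map in which only $k$-strong positions receive messages, and the other positions have state $\mu_\bot$. If $\nu\preceq\mu$, then $T_{\theta,k}\nu\preceq T_\theta\mu$. We claim that, for $k_0\le k_1\le k$,
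$$H(T_{\theta,k}\nu)-H(T_\theta\mu)\le c\big[\tau_{k_0}+k_0\tau_{k_1}+k_0k_1(H(\nu)-H(\mu))\big]+o(1).\tag{14}$$

By (F3), it suffices to bound the information lost in the messages of one row. By (A1) and (A2),
$$I\big(X_r;Y\,|\,(X_{r'})_{r'\ne r}\big)\le c\min(1,a_r^2).$$
So the messages to positions that are not $k_0$-strong contribute at most $c\tau_{k_0}+o(1)$.

For each of the at most $2k_0$ remaining messages, upgrade the other inputs $r'$ one at a time and use Lemma 1. A $k_1$-strong input contributes at most $H(\nu)-H(\mu)$. Any other input contributes at most $c\min(1,a_{r'}^2)$. This proves (14).

Now induct on $t$, taking limits in the order $n$, $k$, $k_1$, $k_0$. By (14) and (F1),
$$\lim_{k\to\infty}\limsup_{n\to\infty}\operatorname{dist}\big(T_{\theta,k}^t\mu_\bot,\,T_\theta^t\mu_\bot\big)=0.$$

It remains to show that BP produces the state $T_{\theta,k}^t\mu_\bot$ for fixed $k$ and $t$. In the graph of $k$-strong entries, the depth-$t$ neighborhood of a component is within $o(1)$ in total variation of a Poisson tree of bounded expected size. If the omitted parts of its rows involved separate independent components, BP would compute the exact posterior on this tree. That posterior has state $T_{\theta,k}^t\mu_\bot$.

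To compare the true model with this one, fix $k'>k$. With probability $1-o(1)$, the additional $k'$-strong entries of these rows involve distinct components outside the neighborhood. In both models, replace the components attached to all remaining entries by their means. The two models then coincide.

By (A2) and Pinsker's inequality, this replacement changes the joint law of the neighborhood's components and outputs by at most $c(k,t)\sqrt{\tau_{k'}}+o(1)$ in total variation. Letting $k'\to\infty$ completes the proof. ∎
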